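\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\RT}{\mathcal{R}_{T,g}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf An Elementary Proof of the Convergence Rate of Residual Weighted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individualized treatment rules (ITRs) use a patient's covariates to choose a treatment. \citet{Zhou2017} introduced Residual Weighted Learning (RWL) to estimate such rules. They proved that it is consistent, and that its excess risk is of order $n^{-\beta/(2\beta+1)}$ when the approximation error has exponent $\beta$. Their proof of the rate rests on (1) McDiarmid's inequality, (2) symmetrization, (3) the contraction inequality and (4) the Rademacher complexity of kernel classes, and their proof of consistency rests on Donsker classes. In this article, we prove both theorems without any of these tools. We add Gaussian noise to the coefficients of the decision function, as in PAC-Bayesian analysis. The smoothness of the loss makes the effect of the noise quadratic, and the penalty of RWL pays for moving the center of the noise to the origin. The only concentration result needed is Hoeffding's lemma for a single bounded random variable. The rate is obtained under the original assumptions, for the same estimator and tuning, and with a smaller constant.
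\end{abstract}

\section{Introduction}
Patients with the same disease often respond differently to the same therapy, and personalized medicine aims to exploit these differences. Its basic statistical task is to learn, from trial data, an individualized treatment rule (ITR) with a large expected outcome. One may fit a regression model and read off a rule from it \citep{Qian2011}, or treat the choice of a rule as a weighted classification problem \citep{Zhao2012}.

Residual Weighted Learning (RWL), due to \citet{Zhou2017}, is a method of the second kind. Its weights are residuals and may be negative, its loss is a non-convex smoothed ramp, and its intercept is not penalized. The main theorem on RWL, Theorem 3.7 of that paper, bounds the excess risk by a multiple of $\sqrt{\log(4/\delta)}\,n^{-\beta/(2\beta+1)}$ with probability $1-\delta$. (We follow the numbering of the arXiv version.) The proof confines the estimator to a ball and bounds an empirical process on that ball. It applies in turn McDiarmid's inequality, symmetrization with a second sample, the contraction inequality of \citet{Ledoux1991}, and a Rademacher bound of \citet{Bartlett2002}. Consistency is proved by a separate argument with Donsker classes. Recently, \citet{Wang2026} extended the rate to other bounded non-convex losses by adapting the same proof. We know of no earlier proof of this rate that avoids the Rademacher route.

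Here we replace that route with a Taylor expansion and a change of variables in a Gaussian integral. The device comes from PAC-Bayesian analysis \citep{McAllester1999,Catoni2007}. Gaussian perturbations of a linear classifier were used by \citet{Langford2002}, and they give dimension-free bounds on suprema in \citet{Catoni2017} and \citet{Zhivotovskiy2021}. The closest precedent is \citet{McAllester2011}, who matched the cost of a Gaussian shift with a quadratic penalty to obtain consistency and finite sample bounds for the probit and ramp losses. \citet{Lemire2026} use smoothness of the loss to pass from a randomized predictor to its mean, but they control the resulting gap by Rademacher complexity. For treatment selection, \citet{Ishikawa2026} give PAC-Bayesian guarantees for randomized rules. Our observation is that for RWL the crude pointwise bound on this gap already gives the full rate for the deterministic estimator, provided that the penalty stays inside the supremum. No PAC-Bayesian theorem is quoted, since the special case we need takes two lines.

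This article makes three contributions. (1) We give a self-contained proof of the convergence rate of RWL, which needs no result from empirical process theory. (2) Consistency follows from the same inequality, so the second argument becomes unnecessary. (3) The constant is smaller than the original one. The exponent is unchanged.

Section 2 recalls RWL and describes the perturbation. Section 3 states the results, and Section 4 discusses their scope. The proofs are collected in the Appendix.

\section{Methodology}
\subsection{Residual Weighted Learning}
The data are $n$ independent copies of $(\X,A,R)$. The covariate $\X$ lies in a compact set $\mathcal{X}\subset\mathbb{R}^p$, the treatment $A$ is $1$ or $-1$, and the outcome $R$ is bounded. Write $\pi(a,\x)=P(A=a|\X=\x)>0$. The risk of an ITR $d:\mathcal{X}\to\{1,-1\}$ is
\begin{equation*}
\mathcal{R}(d)=\E\left[\frac{R}{\pi(A,\X)}\mathbb{I}\big(A\neq d(\X)\big)\right].
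\end{equation*}
Its minimum $\mathcal{R}^*$ is attained by $d^*=\sign(\eta)$, where $\sign(0)=-1$ and
\begin{equation*}
\eta(\x)=\E(R|\X=\x,A=1)-\E(R|\X=\x,A=-1).
\end{equation*}

Fix a measurable function $g$ and let $S=(R-g(\X))/\pi(A,\X)$. As in \citet{Zhou2017}, we assume throughout that
\begin{equation*}
|S|\leq M_0 \quad\text{almost surely},
\end{equation*}
for some $M_0>0$. The smoothed ramp loss is $T=1-\psi$, where
\begin{equation*}
\psi(u)=\begin{cases}2u-u|u| & \text{if } |u|\leq 1,\\ \sign(u) & \text{if } |u|>1.\end{cases}
\end{equation*}
The $T$-risk is $\RT(f)=\E[S\,T(Af(\X))]$, and $\RT^*$ is its infimum over measurable $f$.

Let $K$ be a Mercer kernel on $\mathcal{X}$, with reproducing kernel Hilbert space $\HK$ and $C_K=\sup_{\x}\sqrt{K(\x,\x)}<\infty$. Then $\|h\|_\infty\leq C_K\|h\|_K$ for $h\in\HK$. Since $K$ is continuous, $\HK$ is separable \citep[Lemma 4.33]{Steinwart2008}. A remark at the end of the Appendix covers kernels that are merely bounded and measurable. For $\lambda>0$, the RWL estimator $f_n=h_n+b_n$ is any global minimizer of
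\begin{equation}\label{eq:rwl}
\frac{\lambda}{2}\|h\|_K^2+\Pn\Big[S\,T\big(A(h(\X)+b)\big)\Big],\qquad h\in\HK,\ b\in\mathbb{R}.
\end{equation}
Here $\Pn$ is the sample average, and $\mathbb{P}$ will denote the corresponding population average. The estimated rule is $\sign(f_n)$.

\subsection{Gaussian Perturbation}
We use two facts about the loss. First, $\psi$ is odd. With $W=AS$ we therefore have $|W|\leq M_0$ and
\begin{equation}\label{eq:odd}
S\,T(Af(\X))=S-W\psi(f(\X)).
\end{equation}
Second, $\psi'(u)=2(1-|u|)_+$. Hence both $\psi$ and $\psi'$ are $2$-Lipschitz, and
\begin{equation*}
|\psi(u+v)-\psi(u)-\psi'(u)v|\leq v^2.
\end{equation*}
For any random variable $\xi$ with mean zero, it follows that
\begin{equation}\label{eq:taylor}
|\E\psi(u+\xi)-\psi(u)|\leq\E\xi^2 .
\end{equation}

The plan of the proof, with constants ignored, is as follows. We perturb the coefficient vector $\theta$ of a decision function by Gaussian noise of variance $s^2$, and take an exponential moment with parameter $t$. By (\ref{eq:taylor}), the noise costs $s^2$. Moving its center from $\theta$ to $0$ costs $|\theta|^2/(ts^2)$. After this move nothing depends on $\theta$, so Hoeffding's lemma applies and costs $t/n$. If $s^2$ is of order $1/(t\lambda)$, the penalty in (\ref{eq:rwl}) cancels the second cost. What remains is $1/(t\lambda)+t/n$, whose minimum over $t$ is of order $(n\lambda)^{-1/2}$. The noise appears only in the proof, and the estimator is never randomized.

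\section{Theoretical Properties}
We first compare the two risks and then bound the excess $T$-risk of $f_n$. Consistency and the rate are both read off from that bound.

\subsection{Excess Risk}
The following comparison is due to \citet{Zhou2017}. The Appendix includes a short proof, so that no result of theirs is assumed.
\begin{lemma}\label{thm:excess}
For every measurable $f:\mathcal{X}\to\mathbb{R}$,
\begin{equation*}
\mathcal{R}(\sign(f))-\mathcal{R}^*\leq\RT(f)-\RT^*\leq 2\E\big[|\eta(\X)|\,|f(\X)-d^*(\X)|\big].
\end{equation*}
\end{lemma}

\subsection{Oracle Inequality}
For a fixed, nonrandom measurable function $f^\circ$, define
\begin{align*}
\Delta(f)&=(\Pn-\mathbb{P})\Big[W\big\{\psi(f(\X))-\psi(f^\circ(\X))\big\}\Big],\\
Y&=\sup_{h\in\HK,\,b\in\mathbb{R}}\Big\{\Delta(h+b)-\frac{\lambda}{2}\|h\|_K^2\Big\}.
\end{align*}
The supremum runs over the whole space. The next lemma is the core of the article.
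\begin{lemma}\label{thm:moment}
For all $\lambda>0$ and $t>0$,
\begin{equation*}
\log\E e^{tY}\leq\frac{t\lambda M_0}{4}+\frac{8(1+M_0C_K^2)}{\lambda}+\frac{2t^2M_0^2}{n}.
\end{equation*}
\end{lemma}

Markov's inequality turns the lemma into a bound on the estimator, in terms of the approximation error
\begin{equation*}
\mathcal{A}(\lambda)=\inf_{h\in\HK,\,b\in\mathbb{R}}\Big\{\frac{\lambda}{2}\|h\|_K^2+\RT(h+b)\Big\}-\RT^*.
\end{equation*}
\begin{theorem}\label{thm:oracle}
Let $n\geq1$, $\lambda>0$ and $0<\delta<1$. On an event of probability at least $1-\delta$, every global minimizer of (\ref{eq:rwl}) satisfies
\begin{equation*}
\RT(f_n)-\RT^*\leq\mathcal{A}(\lambda)+\frac{\lambda M_0}{2}+8M_0\sqrt{\frac{1+M_0C_K^2}{n\lambda}}+M_0\sqrt{\frac{8\log(1/\delta)}{n}}.
\end{equation*}
\end{theorem}

\subsection{Universal Consistency}
From now on $f_n$ is computed with $\lambda=\lambda_n$. Letting $n$ grow in Theorem~\ref{thm:oracle} gives Theorem 3.3 of \citet{Zhou2017}.
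\begin{theorem}\label{thm:consistency}
If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then in probability
\begin{equation*}
\RT(f_n)\to\inf_{h\in\HK,\,b\in\mathbb{R}}\RT(h+b).
\end{equation*}
\end{theorem}
The kernel is called universal if $\HK$ is dense in $C(\mathcal{X})$ for the supremum norm. For such kernels the limit is $\RT^*$, and we recover their Proposition 3.5.
\begin{proposition}\label{thm:universal}
Suppose that $K$ is universal and that the law of $\X$ is a regular Borel measure. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $\mathcal{R}(\sign(f_n))\to\mathcal{R}^*$ in probability.
\end{proposition}

\subsection{Convergence Rate}
We come to the main theorem, which is Theorem 3.7 of \citet{Zhou2017}.
\begin{theorem}\label{thm:rate}
Suppose that $\mathcal{A}(\lambda)\leq c\lambda^\beta$ for all $\lambda>0$, where $c>0$ and $0<\beta\leq1$. Let $\lambda_n=n^{-1/(2\beta+1)}$. For every $n\geq1$ and $0<\delta<1$, with probability at least $1-\delta$,
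\begin{equation*}
\mathcal{R}(\sign(f_n))-\mathcal{R}^*\leq\tilde{c}\sqrt{\log(4/\delta)}\;n^{-\frac{\beta}{2\beta+1}},
\end{equation*}
where $\tilde{c}=c+M_0\big(12+8C_K\sqrt{M_0}\big)$.
\end{theorem}
Thus $\tilde{c}$ involves neither $n$ nor $\delta$, and it is increasing in $M_0$. For comparison, the original proof gives $c+M_0(16+3\sqrt2+32C_K\sqrt{2M_0})$.

For completeness, we also derive the application to the Gaussian kernel $K_\sigma(\x,\bm{z})=\exp(-\sigma^2|\x-\bm{z}|^2)$, where $|\cdot|$ is the Euclidean norm. Let
\begin{equation*}
\tau_{\x}=\inf\big\{|\x-\bm{z}|:\bm{z}\in\mathcal{X},\ \eta(\x)\eta(\bm{z})\leq0\big\}.
\end{equation*}
The following condition and lemma come from \citet{Steinwart2007} and were adapted to ITRs by \citet{Zhou2017}. Our proof of the lemma follows their convolution argument.
\begin{definition}
The distribution has geometric noise exponent $q\in(0,\infty)$, with constant $C$, if $\E\big[|\eta(\X)|\exp(-\tau_{\X}^2/t)\big]\leq Ct^{qp/2}$ for all $t>0$.
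\end{definition}
\begin{lemma}\label{thm:geometric}
Suppose that $\mathcal{X}$ is the closed unit ball and that the distribution has geometric noise exponent $q$ with constant $C$. There is a constant $c=c(p,q,C)$ such that, for every $\lambda>0$, the kernel $K_\sigma$ with $\sigma=\lambda^{-1/((q+1)p)}$ satisfies $\mathcal{A}(\lambda)\leq c\lambda^{q/(q+1)}$.
\end{lemma}
\begin{proposition}\label{thm:gaussian}
Under the assumptions of Lemma~\ref{thm:geometric}, take $\lambda_n=n^{-(q+1)/(3q+1)}$ and the kernel $K_{\sigma_n}$ with $\sigma_n=\lambda_n^{-1/((q+1)p)}$. With probability at least $1-\delta$,
\begin{equation*}
\mathcal{R}(\sign(f_n))-\mathcal{R}^*\leq\Big\{c+M_0\big(12+8\sqrt{M_0}\big)\Big\}\sqrt{\log(4/\delta)}\;n^{-\frac{q}{3q+1}}.
\end{equation*}
\end{proposition}
This corresponds to Proposition 3.10 of \citet{Zhou2017}, where the tuning parameter is printed as $n^{-q/(3q+1)}$. That proposition is deduced from their Theorem 3.7 with $\beta=q/(q+1)$, which prescribes the value used above. We read the printed exponent as a misprint and make no claim for it.

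\section{Discussion}
We have shown that the consistency and the convergence rate of RWL follow from one exponential moment bound. Even in its leanest form, the Rademacher route needs three separate theorems about suprema: concentration, symmetrization and contraction. The usual proof of the first already contains Hoeffding's lemma. The present proof keeps that lemma and dispenses with all three theorems, because the supremum is removed by a deterministic inequality before any expectation over the data is taken. It also needs no preliminary bound on $\|h_n\|_K$, no minimizer of the population criterion, and no union bound.

\citet{Zhou2017} smoothed the ramp loss for computational reasons, and the smoothing turns out to simplify the theory as well. This also marks the limit of our argument. It uses the Lipschitz continuity of $\psi'$, whereas the contraction inequality needs only that of $\psi$ and so also covers the unsmoothed ramp. As in the original theorems, $g$ is fixed in advance and $f_n$ is a global minimizer. Residuals fitted on the same sample, and local solutions returned by a numerical algorithm, are not treated here.

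\appendix
\makeatletter
\renewcommand{\@seccntformat}[1]{APPENDIX~{\csname the#1\endcsname}.\hspace*{1em}}
\makeatother

\section{Proofs}
We use Hoeffding's lemma \citep{Hoeffding1963} in the following form: if $|V|\leq a$ almost surely, then $\E e^{u(V-\E V)}\leq e^{u^2a^2/2}$ for all real $u$.

\medskip\noindent\textbf{Proof of Lemma \ref{thm:excess}}
\begin{proof}
Conditioning on $\X$ and summing over the two values of $A$ gives
\begin{equation*}
\E(W|\X)=\eta(\X),\qquad \mathcal{R}(d)-\mathcal{R}(d^*)=\E\big[|\eta|\,\mathbb{I}(d\neq d^*)\big],
\end{equation*}
where we omit the argument $\X$. By (\ref{eq:odd}), $\RT(f)=\E S-\E[\eta\,\psi(f)]$, which is smallest at $f=d^*$. Hence
\begin{equation*}
\RT(f)-\RT^*=\E\big[|\eta|-\eta\,\psi(f)\big]=\E\big[|\eta|\,T(d^*f)\big].
\end{equation*}
Now $T\geq0$, $T(u)\geq1$ for $u\leq0$, and $T$ is $2$-Lipschitz with $T(1)=0$. So $\mathbb{I}(\sign(f)\neq d^*)\leq T(d^*f)\leq2|f-d^*|$, and both inequalities follow.
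\end{proof}

\noindent\textbf{Proof of Lemma \ref{thm:moment}}
\begin{proof}
Let $e_1,e_2,\ldots$ be an orthonormal basis of $\HK$, finite or countable, and define $Y_m$ like $Y$ but with $h$ restricted to the span of $e_1,\ldots,e_m$. The expression under the supremum is continuous in $(h,b)$, so the $Y_m$ are measurable and increase to $Y$. By monotone convergence, it suffices to prove the bound for $Y_m$.

\emph{The intercept.} Put $\kappa=(1/M_0+C_K^2)^{1/2}$, and for $\theta\in\mathbb{R}^{m+1}$ let
\begin{equation*}
f_\theta=\kappa\theta_0+\sum_{j=1}^m\theta_je_j .
\end{equation*}
Since $\psi$ is constant on $(-\infty,-1]$ and on $[1,\infty)$, truncating $b$ at $\pm(1+C_K\|h\|_K)$ does not change the function $\psi(h+b)$. After truncation, the Cauchy--Schwarz inequality gives $b^2\leq\kappa^2(M_0+\|h\|_K^2)$. Thus $h+b=f_\theta$ for some $\theta$ with $|\theta|^2\leq M_0+2\|h\|_K^2$, and so
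\begin{equation}\label{eq:intercept}
Y_m\leq\frac{\lambda M_0}{4}+\sup_\theta\Big\{\Delta(f_\theta)-\frac{\lambda}{4}|\theta|^2\Big\}.
\end{equation}

\emph{Adding noise.} Let $Z\sim N(0,s^2I_{m+1})$ be independent of the data, with $s^2=2/(t\lambda)$. Write $\E_Z$ for expectation over $Z$ alone. For each $\x$, the variable $f_Z(\x)$ has mean zero and variance $s^2\{\kappa^2+\sum_{j\leq m}e_j(\x)^2\}$. This is at most $2\kappa^2s^2$, because $\sum_je_j(\x)^2=K(\x,\x)\leq\kappa^2$. Apply (\ref{eq:taylor}) to $f_{\theta+Z}(\x)=f_\theta(\x)+f_Z(\x)$, under both $\Pn$ and $\mathbb{P}$. This gives
\begin{equation}\label{eq:noise}
\Delta(f_\theta)-\E_Z\Delta(f_{\theta+Z})\leq 2M_0\cdot2\kappa^2s^2=\frac{8M_0\kappa^2}{t\lambda}.
\end{equation}

\emph{Moving the center.} Translate the variable of integration by $\theta$, and then use Jensen's inequality:
\begin{align}
\E_Ze^{t\Delta(f_Z)}&=\E_Z\exp\Big\{t\Delta(f_{\theta+Z})-\frac{\theta^TZ}{s^2}-\frac{|\theta|^2}{2s^2}\Big\}\nonumber\\
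&\geq\exp\Big\{t\,\E_Z\Delta(f_{\theta+Z})-\frac{t\lambda}{4}|\theta|^2\Big\}.\label{eq:shift}
\end{align}
The left side does not depend on $\theta$. Therefore (\ref{eq:intercept}), (\ref{eq:noise}) and (\ref{eq:shift}) give
\begin{equation}\label{eq:pathwise}
e^{tY_m}\leq\exp\Big\{\frac{t\lambda M_0}{4}+\frac{8M_0\kappa^2}{\lambda}\Big\}\,\E_Ze^{t\Delta(f_Z)}.
\end{equation}

\emph{Averaging over the data.} Given $Z$, the variable $\Delta(f_Z)$ is the centered average of $n$ independent variables bounded in absolute value by $2M_0$. Hoeffding's lemma yields $\E(e^{t\Delta(f_Z)}|Z)\leq e^{2t^2M_0^2/n}$. Take expectations in (\ref{eq:pathwise}), use Fubini's theorem, and note that $M_0\kappa^2=1+M_0C_K^2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:oracle}}
\begin{proof}
Choose a nonrandom $f^\circ=h^\circ+b^\circ$ that attains the infimum in $\mathcal{A}(\lambda)$ up to $\lambda M_0/4$. By (\ref{eq:odd}) and the minimality of $f_n$,
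\begin{align*}
\RT(f_n)-\RT(f^\circ)&=\Delta(f_n)-\Pn\big[W\{\psi(f_n)-\psi(f^\circ)\}\big]\\
&\leq\Delta(f_n)-\frac{\lambda}{2}\|h_n\|_K^2+\frac{\lambda}{2}\|h^\circ\|_K^2
\;\leq\; Y+\frac{\lambda}{2}\|h^\circ\|_K^2 .
\end{align*}
Hence $\RT(f_n)-\RT^*\leq\mathcal{A}(\lambda)+\lambda M_0/4+Y$.

Put $L=8(1+M_0C_K^2)/\lambda+\log(1/\delta)$ and $t=\sqrt{nL/(2M_0^2)}$. By Lemma~\ref{thm:moment} and Markov's inequality, with probability at least $1-\delta$,
\begin{equation*}
Y\leq\frac{\lambda M_0}{4}+\frac{L}{t}+\frac{2tM_0^2}{n}=\frac{\lambda M_0}{4}+M_0\sqrt{\frac{8L}{n}}.
\end{equation*}
The inequality $\sqrt{u+v}\leq\sqrt u+\sqrt v$ finishes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:consistency}}
\begin{proof}
Let $\rho=\inf_{h,b}\RT(h+b)$, so that $\RT(f_n)\geq\rho$. Inserting any fixed $(h,b)$ in the definition of $\mathcal{A}(\lambda_n)$ shows that $\limsup_n\mathcal{A}(\lambda_n)\leq\rho-\RT^*$. For each fixed $\delta$, the other three terms in Theorem~\ref{thm:oracle} tend to zero.
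\end{proof}

\noindent\textbf{Proof of Proposition \ref{thm:universal}}
\begin{proof}
Let $\mu$ be the law of $\X$. Since $\mu$ is regular, $C(\mathcal{X})$ is dense in $L_1(\mu)$ \citep[Theorem 3.14]{Rudin1987}. By universality, so is $\HK$. As $\eta$ is bounded, the second inequality of Lemma~\ref{thm:excess} gives $\rho=\RT^*$. Now apply Theorem~\ref{thm:consistency} and the first inequality of Lemma~\ref{thm:excess}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rate}}
\begin{proof}
Let $r_n=n^{-\beta/(2\beta+1)}$. Then $\lambda_n^\beta=(n\lambda_n)^{-1/2}=r_n$, while $\lambda_n\leq r_n$ and $n^{-1/2}\leq r_n$. By Lemma~\ref{thm:excess} and Theorem~\ref{thm:oracle}, with probability at least $1-\delta$,
\begin{equation*}
\mathcal{R}(\sign(f_n))-\mathcal{R}^*\leq\Big\{c+M_0\Big(\frac12+8+8C_K\sqrt{M_0}+\sqrt{8\log(1/\delta)}\Big)\Big\}r_n .
\end{equation*}
The claim follows because $\log(4/\delta)\geq\max\{1,\log(1/\delta)\}$ and $\frac12+8+\sqrt8<12$.
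\end{proof}

\noindent\textbf{Proof of Lemma \ref{thm:geometric}}
\begin{proof}
If $\eta$ is everywhere positive or everywhere negative, then $d^*$ is constant and $\mathcal{A}(\lambda)=0$. Otherwise $\tau_{\x}\leq2$ for all $\x\in\mathcal{X}$. Let $\Pi$ be the nearest point projection onto $\mathcal{X}$, let $G\sim N(0,I_p)$, and define
\begin{equation*}
u(\bm{y})=d^*(\Pi\bm{y})\,\mathbb{I}(|\bm{y}|\leq3),\qquad h(\x)=\E\,u\big(\x+G/(2\sigma)\big).
\end{equation*}

We first bound the norm of $h$. If $K(\x,\bm{z})=\langle\Phi_{\x},\Phi_{\bm{z}}\rangle$ in some Hilbert space, then $\x\mapsto\langle w,\Phi_{\x}\rangle$ belongs to $\HK$ and has norm at most $\|w\|$ \citep[Theorem 4.21]{Steinwart2008}. Let $\varphi$ be the density of $G/(2\sigma)$, and let $\pi$ denote the numerical constant in this proof. Then
\begin{equation*}
\int\varphi(\bm{y}-\x)\varphi(\bm{y}-\bm{z})\,d\bm{y}=(\sigma^2/\pi)^{p/2}K_\sigma(\x,\bm{z}).
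\end{equation*}
We may therefore take $\Phi_{\x}=(\sigma^2/\pi)^{-p/4}\varphi(\cdot-\x)$ and $w=(\sigma^2/\pi)^{p/4}u$ in $L_2(\mathbb{R}^p)$. This gives $\|h\|_{K_\sigma}^2\leq3^p\sigma^p/\Gamma(1+p/2)$.

Next we bound its risk. If $|\bm{y}-\x|<\tau_{\x}$, then $|\bm{y}|\leq3$ and $|\Pi\bm{y}-\x|<\tau_{\x}$, so $u(\bm{y})=d^*(\x)$. Since $\E e^{|G|^2/4}=2^{p/2}$, Markov's inequality gives
\begin{equation*}
|h(\x)-d^*(\x)|\leq2P(|G|\geq2\sigma\tau_{\x})\leq2^{1+p/2}e^{-\sigma^2\tau_{\x}^2}.
\end{equation*}
By Lemma~\ref{thm:excess} and the noise condition with $t=\sigma^{-2}$,
\begin{equation*}
\mathcal{A}(\lambda)\leq\frac{3^p}{2\Gamma(1+p/2)}\,\lambda\sigma^p+2^{2+p/2}C\sigma^{-qp}.
\end{equation*}
For the stated $\sigma$, both $\lambda\sigma^p$ and $\sigma^{-qp}$ equal $\lambda^{q/(q+1)}$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{thm:gaussian}}
\begin{proof}
The proof of Theorem~\ref{thm:rate} uses the bound on $\mathcal{A}(\lambda)$ only at $\lambda=\lambda_n$. Lemma~\ref{thm:geometric} supplies it for $K_{\sigma_n}$ with $\beta=q/(q+1)$, and $C_K=1$ for this kernel.
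\end{proof}

\noindent\textbf{Remark on discontinuous kernels}

\smallskip\noindent
Continuity of $K$ was used in Theorems \ref{thm:oracle}, \ref{thm:consistency} and \ref{thm:rate} only for measurability and separability. Suppose that $K$ is merely bounded and jointly measurable. Any orthonormal basis satisfies $\sum_\alpha\E e_\alpha(\X)^2\leq C_K^2$, so all but countably many of its elements vanish $\mu$-almost everywhere. Thus $\HK=\mathcal{H}'\oplus\mathcal{H}''$, where $\mathcal{H}'$ is separable and every member of $\mathcal{H}''$ vanishes $\mu$-almost everywhere. The kernel $K''$ of $\mathcal{H}''$ is jointly measurable, being $K$ minus the kernel of $\mathcal{H}'$. By Fubini's theorem, $K''(\X_i,\X_j)=0$ almost surely for $i\neq j$. Bessel's inequality then gives $\sum_ih''(\X_i)^2\leq C_K^2\|h''\|_K^2$ for all $h''\in\mathcal{H}''$.

Comparison with the zero function in (\ref{eq:rwl}) gives $\|h_n\|_K^2\leq2M_0/\lambda$. So deleting the $\mathcal{H}''$ component of $h_n$ changes $\Delta(f_n)$ by at most $2M_0C_K\sqrt{2M_0/(n\lambda)}$, and it does not increase the penalty. Applying Lemma~\ref{thm:moment} to $\mathcal{H}'$ proves Theorem~\ref{thm:oracle} with this one additional term. Theorem~\ref{thm:consistency} is unchanged, and Theorem~\ref{thm:rate} holds with $11C_K$ in place of $8C_K$.

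\begin{thebibliography}{18}

\bibitem[{Bartlett and Mendelson(2002)}]{Bartlett2002}
Bartlett, P.~L. and Mendelson, S.
\newblock ``Rademacher and Gaussian Complexities: Risk Bounds and Structural Results.''
\newblock {\em Journal of Machine Learning Research}, 3:463--482 (2002).

\bibitem[{Catoni(2007)}]{Catoni2007}
Catoni, O.
\newblock {\em PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
\newblock Institute of Mathematical Statistics (2007).

\bibitem[{Catoni and Giulini(2017)}]{Catoni2017}
Catoni, O. and Giulini, I.
\newblock ``Dimension-free PAC-Bayesian Bounds for Matrices, Vectors, and Linear Least Squares Regression.''
\newblock arXiv:1712.02747 (2017).

\bibitem[{Hoeffding(1963)}]{Hoeffding1963}
Hoeffding, W.
\newblock ``Probability Inequalities for Sums of Bounded Random Variables.''
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30 (1963).

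\bibitem[{Ishikawa and Tamano(2026)}]{Ishikawa2026}
Ishikawa, Y. and Tamano, S.
\newblock ``PAC-Bayesian Reward-Certified Outcome Weighted Learning.''
\newblock arXiv:2604.01946 (2026).

\bibitem[{Langford and Shawe-Taylor(2002)}]{Langford2002}
Langford, J. and Shawe-Taylor, J.
\newblock ``PAC-Bayes and Margins.''
\newblock In {\em Advances in Neural Information Processing Systems 15} (2002).

\bibitem[{Ledoux and Talagrand(1991)}]{Ledoux1991}
Ledoux, M. and Talagrand, M.
\newblock {\em Probability in Banach Spaces}.
\newblock Springer (1991).

\bibitem[{Lemire Paquin et~al.(2026)}]{Lemire2026}
Lemire Paquin, A., Chaib-Draa, B., and Gigu\`ere, P.
\newblock ``Smoothness-Based Derandomization of PAC-Bayes Bounds.''
\newblock arXiv:2606.19105 (2026).

\bibitem[{McAllester(1999)}]{McAllester1999}
McAllester, D.
\newblock ``Some PAC-Bayesian Theorems.''
\newblock {\em Machine Learning}, 37:355--363 (1999).

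\bibitem[{McAllester and Keshet(2011)}]{McAllester2011}
McAllester, D. and Keshet, J.
\newblock ``Generalization Bounds and Consistency for Latent Structural Probit and Ramp Loss.''
\newblock In {\em Advances in Neural Information Processing Systems 24}, 2205--2212 (2011).

\bibitem[{Qian and Murphy(2011)}]{Qian2011}
Qian, M. and Murphy, S.~A.
\newblock ``Performance Guarantees for Individualized Treatment Rules.''
\newblock {\em The Annals of Statistics}, 39(2):1180--1210 (2011).

\bibitem[{Rudin(1987)}]{Rudin1987}
Rudin, W.
\newblock {\em Real and Complex Analysis}, 3rd edition.
\newblock McGraw-Hill (1987).

\bibitem[{Steinwart and Christmann(2008)}]{Steinwart2008}
Steinwart, I. and Christmann, A.
\newblock {\em Support Vector Machines}.
\newblock Springer (2008).

\bibitem[{Steinwart and Scovel(2007)}]{Steinwart2007}
Steinwart, I. and Scovel, C.
\newblock ``Fast Rates for Support Vector Machines Using Gaussian Kernels.''
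\newblock {\em The Annals of Statistics}, 35(2):575--607 (2007).

\bibitem[{Wang(2026)}]{Wang2026}
Wang, Z.
\newblock ``A General Theory of Outcome Weighted Learning for Individualized Treatment Rules.''
\newblock arXiv:2603.10204 (2026).

\bibitem[{Zhao et~al.(2012)}]{Zhao2012}
Zhao, Y., Zeng, D., Rush, A.~J., and Kosorok, M.~R.
\newblock ``Estimating Individualized Treatment Rules Using Outcome Weighted Learning.''
\newblock {\em Journal of the American Statistical Association}, 107(499):1106--1118 (2012).

\bibitem[{Zhivotovskiy(2021)}]{Zhivotovskiy2021}
Zhivotovskiy, N.
\newblock ``Dimension-free Bounds for Sums of Independent Matrices and Simple Tensors via the Variational Principle.''
\newblock arXiv:2108.08198 (2021).

\bibitem[{Zhou et~al.(2017)}]{Zhou2017}
Zhou, X., Mayer-Hamblett, N., Khan, U., and Kosorok, M.~R.
\newblock ``Residual Weighted Learning for Estimating Individualized Treatment Rules.''
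\newblock {\em Journal of the American Statistical Association}, 112(517):169--187 (2017). arXiv:1508.03179.

\end{thebibliography}

\end{document}
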